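\documentclass[11pt]{amsart}
\usepackage[margin=1.4in]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{lmodern}
\usepackage{microtype}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{{\mathcal{L}}}
\newcommand{\cS}{{\mathcal{S}}}
\newcommand{\cW}{{\mathcal{W}}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\bnu}{{\boldsymbol{\nu}}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\par\vspace{.15cm}\noindent{\bf #1}}
\newcommand{\step}[1]{\par\vspace{.1cm}\noindent{\em #1}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title[Stabilizing observables in every coordinate system]{On the number of stabilizing observables needed in every coordinate system}
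\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The WDG condition is a sufficient condition for super-linearizability, and stabilizing observables are the variables adjoined to a system in order to meet it. For each $n\geq 4$, we construct a super-linearizable polynomial system on $\R^n$ that needs exactly $n+1$ stabilizing observables after every polynomial automorphism. The number is still $n+1$ if one works near the origin with smooth coordinates, observables and lifts, a setting in which no system needs more. We also prove that, for $n\geq 2$, a WDG system needs at most $n$ stabilizing observables after a polynomial automorphism, and that a stable linear system can need all $n$ after one quadratic shear.
\end{abstract}

\maketitle

\section{Introduction}

Let $f$ be a polynomial vector field, and let
\begin{equation}\label{eq:mainsys}
\dot x=f(x),\qquad x\in\R^n,
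\end{equation}
be the associated system. A {\em lift} of~\eqref{eq:mainsys} is a system in $n+k$ variables whose first $n$ components follow the trajectories of $f$ when the $k$ added variables are initialized at suitable functions of $x(0)$, called {\em observables}. Systems with a linear lift are called {\em super-linearizable}. Belabbas and Chen~\cite{BC} showed that a simple test on the weighted dependency graph of $f$, the {\em WDG condition}, guarantees that a linear lift exists.

Unlike super-linearizability, the WDG condition can be destroyed by a polynomial change of variables. Harshana and Belabbas~\cite{HB} proposed to restore it by passing to a lift, whose observables they call {\em stabilizing}. They proved that one stabilizing observable is enough for a linear system transformed by an elementary automorphism~\cite[Proposition 3.3]{HB}, and they raised two questions~\cite[Section 4]{HB}:
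\begin{enumerate}
\item[(Q1)] {\em Do a few stabilizing observables always suffice after an automorphism has been applied to a WDG system?}
\item[(Q2)] {\em Does every super-linearizable system meet the WDG condition in some system of polynomial coordinates?}
\end{enumerate}

There are two obvious ways to build lifts. If $f$ meets the WDG condition and $y=\phi(x)$, we can keep a copy $w$ of the old coordinates:
\begin{equation}\label{eq:copy}
\dot y=D\phi_w f(w),\qquad \dot w=f(w).
\end{equation}
This takes $n$ observables. For a general $f$, we can keep a clock $s$ and a record $w$ of the initial state:
\begin{equation}\label{eq:clock}
\dot y=\frac{\partial}{\partial s}\phi(e^{sf}w),\qquad \dot s=1,\qquad \dot w=0,
\end{equation}
where $e^{sf}$ is the flow of $f$. This takes $n+1$ observables. The dependency graph of~\eqref{eq:clock} has no cycles, and the system is polynomial if $\phi(e^{sf}w)$ is polynomial in $(s,w)$. Both lifts look wasteful, and the second one, viewed as a smooth system, does not even use super-linearizability. We show that, in the worst case, neither can be improved by a single observable.

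\head{Our Contribution.}
Our main result concerns (Q2). For each $n\geq4$, we construct a super-linearizable system for which~\eqref{eq:clock} is a smallest WDG lift in {\em every} system of polynomial coordinates. It remains so if the coordinates, the observables and the lift are merely smooth and only have to work near the origin. The first step of the construction is of independent interest. It gives, for each $n\geq 3$, a super-linearizable system whose dependency graph is strongly connected after every polynomial automorphism.

Our second result answers (Q1): for $n\geq2$, the worst case is exactly $n$ observables. It is reached by a diagonal, stable linear system and an automorphism that is linearly conjugate to the elementary map $x\mapsto(x_1,\ldots,x_{n-1},x_n+x_1^2)$. Thus a linear change of variables can turn the single observable of~\cite{HB} into $n$.

Finally, we show that $2n+1$ polynomial observables suffice for every super-linearizable system. Our lower bound $n+1$ is therefore optimal for smooth local lifts, optimal for polynomial lifts of systems whose flow is polynomial in time and state, and optimal up to a factor of two for polynomial lifts in general.

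\head{Related Works.}
In algebraic terms, super-linearizable vector fields are the locally finite derivations of the polynomial ring; see~\cite{vdE} for these. In the plane, the normal forms of Bass and Meisters~\cite{BM} all meet the WDG condition, so (Q2) has a positive answer.

A locally nilpotent derivation that meets the WDG condition is triangular after a linear change of variables. Hence the non-triangularizable derivations of Bass~\cite{Bass} and Popov~\cite{Popov} already give a negative answer to (Q2) for $n\geq3$. Kraft and Zaidenberg~\cite[Proposition 1.4.1]{KZ} gave an obstruction that persists when variables with trivial dynamics are added. Freudenburg~\cite{Freu} found a locally nilpotent derivation in three variables that annihilates no coordinate, and extended it to higher dimensions. Further examples are due to Dasgupta and Gaifullin~\cite{DG}. In our terms, these examples need at least one stabilizing observable in all polynomial coordinates. We know of no published lower bound larger than one. Lower bounds for {\em linear} lifts, in fixed coordinates, are studied in~\cite{Bel}.

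We borrow several ideas. As in~\cite{Freu}, our vector field preserves a quadratic form, and homogeneity reduces questions about arbitrary coordinates to questions about linear forms. Obtaining generic observability from many samples of one trajectory goes back to Aeyels~\cite{Aeyels} and Takens~\cite{Takens}. Our general position lemma adapts the extension of Kleiman's transversality theorem in~\cite[Theorem 1.15]{AFKKZ}. The cubic vector field in Proposition~\ref{prop:seed} is a homogeneous variant of~\cite[Example 4.15]{DG}.

\head{Notation and Conventions.}
We write $\Pi_n$ for the projection onto the first $n$ coordinates, $D\phi_x$ for the Jacobian of $\phi$ at $x$, and $\cL_fh$ for the Lie derivative of $h$ along $f$. A {\em polynomial automorphism} $\phi$ is a polynomial map with a polynomial inverse, and $\phi_*f$ is the vector field $f$ written in the coordinates $y=\phi(x)$. Smooth means $C^\infty$. A {\em chart} is a smooth diffeomorphism from a neighborhood of $0\in\R^n$ onto an open subset of $\R^n$. The {\em initial form} of a nonzero power series is its nonzero homogeneous part of lowest degree. Dimensions of complex varieties are complex dimensions.

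\section{Background and Statement of the main results}\label{sec:background}

We use the notion of lift of~\cite[Definition 1]{HB}.

\begin{definition}[Lift]\label{def:lift}
Let $f$ and $\tilde f$ be polynomial vector fields on $\R^n$ and $\R^{n+k}$. We call $\tilde f$ a {\em lift of $f$ with $k$ observables} if there is a polynomial map $p:\R^n\to\R^k$ such that
$$\Pi_ne^{t\tilde f}(x,p(x))=e^{tf}x\quad\mbox{for all }x\in\R^n,\ t\geq0.$$
The set of $f$ that have a linear lift is denoted by $\cS_n$.
\end{definition}

The graph of $p$ is not required to be invariant under $\tilde f$. It is invariant in~\eqref{eq:copy}, but not in~\eqref{eq:clock}. Our lower bounds hold for all lifts, and so in particular for those with an invariant graph.

We call a polynomial vector field $f$ {\em nilpotent} if $\cL_f$ is locally nilpotent, that is, if $\cL_f^\nu x_i=0$ for some $\nu$ and all $i$. Equivalently, $e^{tf}x$ is polynomial in $(t,x)$. A nilpotent vector field belongs to $\cS_n$, with the nonzero Lie derivatives of the $x_i$ as observables.

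\subsection{The WDG condition and stabilizing observables}

The weighted dependency graph of a polynomial vector field $f$ on $\R^m$ has an edge from $j$ to $i$, of weight $\partial f_i/\partial x_j$, whenever this polynomial is nonzero. Loops are allowed. The WDG condition asks that the weights along each cycle have a constant product. We write $\cW_m$ for the set of vector fields that meet it. By~\cite[Theorem 1]{BC}, $\cW_m\subseteq\cS_m$.

\begin{definition}[Cascade]
A smooth vector field on $\R^m$ is a {\em cascade} if its variables can be partitioned into blocks $z^1,\ldots,z^r$ in such a way that
$$\dot z^i=A_iz^i+b_i(z^1,\ldots,z^{i-1}),\qquad 1\leq i\leq r,$$
with constant matrices $A_i$ and smooth maps $b_i$. The blocks need not respect the order of the coordinates.
\end{definition}

As is implicit in~\cite{BC}, $\cW_m$ is the set of polynomial cascades. Indeed, a product of nonzero polynomials is constant only if each factor is. The WDG condition thus says that all edges inside a strong component have constant weight, and we can take the strong components, in topological order, as blocks. Conversely, each cycle of a cascade stays within one block.

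\begin{definition}[Number of stabilizing observables]
For $f\in\cS_n$, let $\sigma(f)$ be the least $k$ such that $f$ has a lift in $\cW_{n+k}$.

For a smooth vector field $f$ on $\R^n$ and a chart $\phi$, let $\sigma_0(f,\phi)$ be the least $k$ for which there are a smooth cascade $\tilde f$ on $\R^{n+k}$ and a smooth $\R^k$-valued map $p$, defined near $0$, such that
\begin{equation}\label{eq:locallift}
\Pi_ne^{t\tilde f}(\phi(x),p(x))=\phi(e^{tf}x)\quad\mbox{for all $x$ near $0$ and all small $t\geq0$}.
\end{equation}
\end{definition}

The second number is a relaxation of the first: if $f\in\cS_n$ and $\phi$ is a polynomial automorphism, then
\begin{equation}\label{eq:compare}
\sigma_0(f,\phi)\leq\sigma(\phi_*f).
\end{equation}

\subsection{Main results}

The first theorem answers (Q1).

\begin{theorem}\label{thm:shear}
Let $n\geq2$.
\begin{enumerate}
\item If $f\in\cW_n$ and $\phi$ is a polynomial automorphism, then $\sigma(\phi_*f)\leq n$.
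\item Let $f(x)=-(3x_1,3^2x_2,\ldots,3^nx_n)$ and
$$\phi(x)=x+(x_1+\cdots+x_n)^2v,\qquad v=(1,\ldots,1,1-n).$$
Then $\sigma(\phi_*f)=\sigma_0(f,\phi)=n$.
\end{enumerate}
\end{theorem}

The entries of $v$ sum to zero, so we can choose linear coordinates whose first member is $x_1+\cdots+x_n$ and whose last basis vector is $v$. In these coordinates, $\phi$ is the elementary automorphism that adds the square of the first variable to the last.

The second theorem is our main result.

\begin{theorem}\label{thm:main}
For every $n\geq4$, there is a homogeneous nilpotent vector field $f\in\cS_n$ such that
\begin{enumerate}
\item $\sigma_0(f,\phi)=n+1$ for every chart $\phi$;
\item $\sigma(\phi_*f)=n+1$ for every polynomial automorphism $\phi$.
\end{enumerate}
For $n=3$, there is a homogeneous nilpotent vector field for which all these numbers lie in $\{3,4\}$.
\end{theorem}

The same vector fields have no proper autonomous subsystem in any polynomial coordinates. This strengthens the property, obtained in~\cite{Freu}, that no coordinate is a first integral.

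\begin{corollary}\label{cor:connected}
Let $n\geq3$ and let $f$ be the vector field constructed for Theorem~\ref{thm:main}. If a subalgebra of $\R[x_1,\ldots,x_n]$ is stable under $\cL_f$ and contains a component of a polynomial automorphism, then it has transcendence degree $n$. In particular, the weighted dependency graph of $\phi_*f$ is strongly connected for every polynomial automorphism $\phi$.
\end{corollary}

The last statement shows how much room is left above Theorem~\ref{thm:main}. It uses lifts in which the graph of $p$ is not invariant.

\begin{proposition}\label{prop:upper}
The following bounds hold.
\begin{enumerate}
\item For every smooth vector field $f$ on $\R^n$ and every chart $\phi$, we have $\sigma_0(f,\phi)\leq n+1$.
\item Let $f(x)=Ax+g(x)$, where $g$ is nilpotent and commutes with the vector field $Ax$ (for instance, $A=0$). Then $\sigma(\phi_*f)\leq n+1$ for every polynomial automorphism $\phi$.
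\item If $f\in\cS_n$, then $\sigma(\phi_*f)\leq2n+1$ for every polynomial automorphism $\phi$.
\end{enumerate}
\end{proposition}

\section{Proof of the main results}

Two preliminary lemmas are used throughout. The first one produces lifts.

\begin{lemma}\label{lem:upper}
Let $f$ be a polynomial vector field on $\R^n$ and let $G\in\cW_k$. Suppose that there are polynomial maps $q:\R^n\to\R^k$ and $\Psi:\R^k\to\R^n$ with $e^{tf}x=\Psi(e^{tG}q(x))$ for all $x$ and all $t\geq0$. Then $\sigma(\phi_*f)\leq k$ for every polynomial automorphism $\phi$.
\end{lemma}

\begin{proof}
The system $\dot y=\cL_G(\phi\circ\Psi)(w)$, $\dot w=G(w)$ is a polynomial cascade with $y$ as its last block. The quantity $y-\phi(\Psi(w))$ is constant along its trajectories and vanishes at $(\phi(x),q(x))$. Hence the trajectory from that point has $y(t)=\phi(e^{tf}x)$, and the system is a lift of $\phi_*f$ with $p=q\circ\phi^{-1}$.
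\end{proof}

The second one constrains all lifts. It says that, once a linear differential operator of bounded order has been applied, some state variable is driven by the observables alone.

\begin{lemma}\label{lem:lower}
Suppose that~\eqref{eq:locallift} holds for a smooth cascade $\tilde f$ on $\R^{n+k}$. Then there are
\begin{itemize}
\item a nonempty set $I\subseteq\{1,\ldots,n\}$ and an integer $0\leq j\leq k$,
\item a real monic polynomial $\chi$ with $\deg\chi\leq|I|+k-j$,
\item a smooth cascade $G$ on $\R^j$ and smooth functions $H_i$ on $\R^j$, $i\in I$,
\item a smooth $\R^j$-valued map $q$, defined near $0\in\R^n$,
\end{itemize}
such that, near the origin,
\begin{equation}\label{eq:factor}
\cL_f^\nu\,\chi(\cL_f)\phi_i=(\cL_G^\nu H_i)\circ q\quad\mbox{for all }i\in I,\ \nu\geq0.
\end{equation}
\end{lemma}

\begin{proof}
Denote the first $n$ variables of $\tilde f$ by $y_1,\ldots,y_n$. Let $z$ be the first block that contains one of them, and let $I$ index the $y_i$ that it contains. Let $w\in\R^j$ collect the variables of the earlier blocks. None of these is a $y_i$, so their initial values are $j$ components of $p$, which form the map $q$. The block $z$ has at most $|I|+k-j$ variables, and
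$$\dot w=G(w),\qquad\dot z=Az+b(w),$$
where $G$ is a cascade and $A$ is constant.

By induction on $\nu$, the difference $\cL_{\tilde f}^\nu z-A^\nu z$ is a function of $w$ alone (a constant if $j=0$). Let $\chi$ be the characteristic polynomial of $A$. By the Cayley--Hamilton theorem, for each $i\in I$ we have $\chi(\cL_{\tilde f})y_i=H_i(w)$ with $H_i$ smooth. Therefore $\cL_{\tilde f}^\nu\chi(\cL_{\tilde f})y_i=(\cL_G^\nu H_i)(w)$. Differentiating~\eqref{eq:locallift} repeatedly at $t=0$ gives
$$(\cL_{\tilde f}^\nu y_i)(\phi(x),p(x))=(\cL_f^\nu\phi_i)(x)\quad\mbox{for all }\nu\geq0,$$
and~\eqref{eq:factor} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:shear}}

Item 1 is Lemma~\ref{lem:upper} with $G=f$ and with $q$ and $\Psi$ the identity. By~\eqref{eq:compare}, item 2 reduces to showing that $k\geq n$ whenever~\eqref{eq:locallift} holds. We take $I,j,\chi,q$ from Lemma~\ref{lem:lower}.

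Let $e_1,\ldots,e_n$ be the standard basis of $\R^n$. No entry of $v$ is zero, so the exponents of the monomials that occur in the $\phi_i$, $i\in I$, form the set
$$E=\{e_i\mid i\in I\}\cup\{e_a+e_b\mid 1\leq a\leq b\leq n\}.$$
For $\gamma\in E$, the monomial $x^\gamma$ is an eigenfunction of $\cL_f$ with eigenvalue $\lambda_\gamma=-\sum_i\gamma_i3^i$. These eigenvalues are distinct, by uniqueness of expansions in base $3$. Hence the set $E'=\{\gamma\in E\mid\chi(\lambda_\gamma)\neq0\}$ satisfies
\begin{equation}\label{eq:fewroots}
|E\setminus E'|\leq\deg\chi\leq|I|+k-j.
\end{equation}

Inverting a Vandermonde matrix, we can write each $x^\gamma$ with $\gamma\in E'$ as a linear combination of the functions in~\eqref{eq:factor}. It is therefore a smooth function of $q$. At a point with no zero coordinate, the differentials $dx^\gamma=x^\gamma\sum_i\gamma_i\,dx_i/x_i$, $\gamma\in E'$, span a space of dimension $r:=\dim\Span E'$. Thus $r\leq j\leq k$, and we are done if $r=n$.

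Assume that $r<n$. Since $E$ spans $\R^n$, we can find $n-1-r$ elements of $E\setminus E'$ which, together with $E'$, span a hyperplane $H$. Choose $a$ with $e_a\notin H$. Then $2e_a\notin H$, and for each $b\neq a$ at least one of $2e_b$ and $e_a+e_b$ is not in $H$. This gives $n$ elements of $E$ outside $H$. If $|I|=n$, then $e_a$ is one more. In all cases, at least $|I|+1$ elements of $E$ lie outside $H$, and so
$$|E\setminus E'|\geq(n-1-r)+(|I|+1)\geq|I|+n-j.$$
Comparing with~\eqref{eq:fewroots}, we obtain $k\geq n$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

The proof has three parts. We first build homogeneous nilpotent vector fields for which the high Lie derivatives of {\em every} nonzero linear form have full rank (Proposition~\ref{prop:observable}). Homogeneity carries this over to every chart (Lemma~\ref{lem:initial}), which forces $n$ observables. We then arrange for equilibria, accumulating at the origin, near which the vector field is not conjugate to a cascade (Proposition~\ref{prop:seed}). If $n$ observables were enough, they would provide such a conjugacy.

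Let $n\geq3$ and set
$$F(x)=x_1^2+\cdots+x_{n-2}^2+x_{n-1}x_n,\qquad Q=\{x\in\C^n\mid F(x)=1\}.$$
Let $\ip{\cdot}{\cdot}$ be the symmetric bilinear form with $\ip xx=F(x)$. The quadric $Q$ is smooth and irreducible, lies in no affine hyperplane, and has tangent spaces $T_xQ=x^\perp$.

A polynomial map $g:Q\to\C^n$ is {\em real} if it is given by real polynomials, and {\em odd} if $g(-x)=-g(x)$. An automorphism of $Q$ is {\em admissible} if it and its inverse are real and odd. A polynomial vector field $g$ tangent to $Q$ is {\em admissible} if it is real and odd, and $\cL_g$ is locally nilpotent on the polynomial functions on $Q$. Admissible automorphisms take admissible vector fields to admissible vector fields.

An admissible vector field $g$ is the restriction of a real polynomial map whose terms all have odd degree. Fix $a\geq1$ such that these degrees are at most $2a+1$, and multiply each term of degree $2i+1$ by $F^{a-i}$. The result is a real homogeneous vector field $f$ of degree $2a+1$ that equals $g$ on $Q$. We call $f$ a {\em homogeneous extension} of $g$. For $x\in Q$ and $\rho\neq0$, we have
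\begin{equation}\label{eq:cone}
f(\rho x)=\rho^{2a+1}g(x),\qquad e^{tf}(\rho x)=\rho\,e^{\rho^{2a}tg}x.
\end{equation}
For large $\nu$, the homogeneous polynomials $\cL_f^\nu x_i$ vanish on $Q$, hence on $\{F\neq0\}$, hence identically. So $f$ is nilpotent.

For $N\geq1$, let $\Omega$ be the Zariski open subset of $(TQ)^N$ consisting of the tuples $(\xi_t,\eta_t)_{t=1}^N$, with $\xi_t\in Q$ and $\eta_t\in T_{\xi_t}Q$, such that
$$\eta_t\neq0\mbox{ for all }t,\qquad\xi_s\neq\pm\xi_t\mbox{ for all }s\neq t.$$
An admissible automorphism $\psi$ acts on $\Omega$ by sending each $(\xi_t,\eta_t)$ to $(\psi(\xi_t),D\psi_{\xi_t}\eta_t)$.

\begin{lemma}\label{lem:moving}
Let $Y,Z\subseteq\Omega$ be constructible sets with $\dim Y+\dim Z<\dim\Omega$. Then there is an admissible automorphism $\psi$ with $\psi(Z)\cap Y=\emptyset$.
\end{lemma}

We prove this lemma in Appendix~\ref{app:moving}.

\begin{proposition}\label{prop:observable}
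Let $g_0$ be an admissible vector field. There is an admissible automorphism $\psi$ such that every homogeneous extension $f$ of $\psi_*g_0$ has the following property:
\begin{enumerate}
\item[(O)] For every nonzero linear form $\ell$ on $\C^n$ and every $x\in\C^n$ with $F(x)\neq0$ and $f(x)\neq0$, the differentials at $x$ of the functions $\cL_f^\nu\ell$, $\nu\geq2n$, span the dual of $\C^n$.
\end{enumerate}
\end{proposition}

\begin{proof}
We take $N=5n+1$.

\step{Choice of $\psi$.} For an admissible vector field $g$, let $Z_g$ be the set of tuples in $\Omega$ of the form
$$\xi_t=e^{tg}\xi,\qquad\eta_t=D(e^{tg})_\xi\big(\eta+\kappa t\,g(\xi)\big),\qquad t=1,\ldots,N,$$
with $(\xi,\eta)\in TQ$ and $\kappa\in\C$. This set is constructible, of dimension at most $2n-1$, and $Z_{\psi_*g}=\psi(Z_g)$ for every admissible $\psi$.

Let $Y$ be the set of tuples in $\Omega$ for which there are a linear form $\ell\neq0$, a number $c\in\C$ and a polynomial $P$ of degree less than $2n$ with
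\begin{equation}\label{eq:Y}
\ell(c\,\xi_t+\eta_t)=P(t),\qquad t=1,\ldots,N.
\end{equation}
A nonzero linear form is not constant on $Q$, so it does not vanish on all tangent vectors. For fixed $(\ell,c,P)$, each equation in~\eqref{eq:Y} thus defines a proper closed subset of the corresponding irreducible factor $TQ$. The triple $(\ell,c,P)$ depends on $3n+1$ parameters. Hence $Y$ is constructible with $\dim Y\leq\dim\Omega-N+3n+1$, and
$$\dim Y+\dim Z_{g_0}\leq\dim\Omega-N+5n<\dim\Omega.$$
By Lemma~\ref{lem:moving}, there is an admissible $\psi$ such that $g:=\psi_*g_0$ satisfies $Z_g\cap Y=\emptyset$.

\step{Verification of (O).} Let $f$ be a homogeneous extension of $g$, of degree $2a+1$, and suppose that (O) fails for $\ell$ and $x$. The functions $\cL_f^\nu\ell$ are homogeneous, so we may rescale $x$ and assume that $x\in Q$. Then $g(x)\neq0$. There is a vector $\delta\neq0$ on which all the differentials in (O) vanish. Since $\ell(e^{tf}x)=\sum_\nu\frac{t^\nu}{\nu!}(\cL_f^\nu\ell)(x)$, the polynomial
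$$P(t):=\ell\big(D(e^{tf})_x\delta\big)$$
has degree less than $2n$. Write $\delta=cx+\eta$ with $\eta\in T_xQ$. Differentiating~\eqref{eq:cone} at $\rho=1$, and using $g(e^{tg}x)=D(e^{tg})_xg(x)$, we get $D(e^{tf})_x\delta=c\,\xi(t)+\eta(t)$, where
$$\xi(t)=e^{tg}x,\qquad\eta(t)=D(e^{tg})_x\big(\eta+2ac\,t\,g(x)\big).$$

Because $(c,\eta)\neq(0,0)$, $a\geq1$ and $g(x)\neq0$, the vector $\eta(t)$ vanishes for at most one $t$. The trajectory $\xi(t)$ is a nonconstant polynomial, so it has no nonzero period. It follows that $\xi(s)\neq\pm\xi(t)$ for $s\neq t$: since the flow commutes with $x\mapsto-x$, equality would make $2(s-t)$ a period.

For a suitable $t_0$, the tuple $(\xi(t_0+t),\eta(t_0+t))_{t=1}^N$ therefore lies in $\Omega$. It belongs to $Z_g$, with base point $(\xi(t_0),\eta(t_0))$ and $\kappa=2ac$. It also belongs to $Y$, with the polynomial $P(t_0+\cdot)$. This contradicts the choice of $\psi$.
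\end{proof}

We now pass from linear forms to arbitrary coordinates. Below, $\bnu=(\nu_1,\ldots,\nu_n)$ denotes a tuple of integers $\nu_i\geq2n$.

\begin{lemma}\label{lem:initial}
Let $f\neq0$ be a real homogeneous vector field of degree $2a+1\geq3$ with property {\rm(O)}. Let $y$ be a smooth function near $0\in\R^n$ whose differential $\ell$ at $0$ is nonzero, and let $\chi_0$ be a real polynomial with $\chi_0(0)\neq0$. Set $h_\nu=\cL_f^\nu\chi_0(\cL_f)y$ and
$$\Delta_\bnu=\det D(h_{\nu_1},\ldots,h_{\nu_n}),\qquad M_\bnu=\det D(\cL_f^{\nu_1}\ell,\ldots,\cL_f^{\nu_n}\ell).$$
Then $M_\bnu\neq0$ for some $\bnu$. For every such $\bnu$, the Taylor series of $\Delta_\bnu$ at $0$ has initial form $\chi_0(0)^nM_\bnu$, and $\Delta_\bnu\neq0$ on a dense subset of a neighborhood of $0$.
\end{lemma}

\begin{proof}
The first claim follows from (O), applied at any point where $F$ and $f$ are nonzero. The operator $\cL_f$ annihilates constants and raises degrees by $2a$. For $\nu\geq1$, the Taylor series of $h_\nu$ is thus the sum of $\chi_0(0)\cL_f^\nu\ell$, which is homogeneous of degree $1+2a\nu$, and of terms of higher degree. Expanding the determinant gives the second claim. In particular, some partial derivative of $\Delta_\bnu$ is nonzero at $0$, and hence on a neighborhood of $0$. So $\Delta_\bnu$ vanishes on no open subset of that neighborhood.
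\end{proof}

It remains to choose $g_0$.

\begin{proposition}\label{prop:seed}
Let $n\geq4$ and $x^*=(0,\ldots,0,1,1)\in Q$. There is an admissible vector field $g_0$ such that, for every admissible automorphism $\psi$ and every homogeneous extension $f$ of $\psi_*g_0$:
\begin{enumerate}
\item the set $\{x\in\C^n\mid F(x)\neq0,\ f(x)=0\}$ has dimension at most $n-2$;
\item for every $\rho_0>0$, no smooth diffeomorphism defined near $\rho_0\psi(x^*)\in\R^n$ takes $f$ to the restriction of a cascade.
\end{enumerate}
\end{proposition}

\begin{proof}
Introduce the even polynomials $\tau=x_n^2-1$ and $\zeta_i=x_nx_i$, $1\leq i\leq n-2$, and set
$$r=\tau\zeta_2+\zeta_1^2,\qquad\alpha=2\tau r,\qquad\beta=-\tau^3-4\zeta_1r.$$
They satisfy
\begin{equation}\label{eq:relation}
\tau\beta+2\zeta_1\alpha=-\tau^4.
\end{equation}
We define
$$g_0=x_n\alpha\,\frac{\partial}{\partial x_1}+x_n\beta\,\frac{\partial}{\partial x_2}-2(x_1\alpha+x_2\beta)\,\frac{\partial}{\partial x_{n-1}}.$$
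This vector field is real and odd, and $\cL_{g_0}F=0$. Along it, $x_n$, $\tau$ and $\zeta_3,\ldots,\zeta_{n-2}$ are constant, while
\begin{equation}\label{eq:zeta}
\dot\zeta_1=(1+\tau)\alpha,\qquad\dot\zeta_2=(1+\tau)\beta,\qquad\dot r=-(1+\tau)\tau^4.
\end{equation}
The polynomials annihilated by a power of $\cL_{g_0}$ form an algebra. By these formulas, it contains, in turn, $r$, $\zeta_1$, $\alpha$, $\beta$, $x_1$, $x_2$ and $x_{n-1}$. The other variables are constant. Hence $g_0$ is admissible.

\step{Proof of item 1.} Let $x\in Q$ be a zero of $g_0$. If $x_n\neq0$, then $\alpha=\beta=0$. So $\tau=0$ by~\eqref{eq:relation}, and then $\beta=-4\zeta_1^3$ gives $x_1=0$. If $x_n=0$, then $\alpha=0$ and $\beta=1$, so $x_2=0$. The zeros of $g_0$ thus lie in
$$Q\cap\{x_n^2=1,\ x_1=0\}\quad\mbox{or}\quad Q\cap\{x_n=x_2=0\},$$
and both sets have dimension $n-3$. Applying $\psi$ and taking the cone, we obtain item 1 from~\eqref{eq:cone}.

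\step{Proof of item 2.} A real point near $\rho_0\psi(x^*)$ can be written uniquely as $\rho\psi(x)$, with $\rho$ near $\rho_0$ and $x$ a real point of $Q$ near $x^*$. The functions $\zeta_1(x),\ldots,\zeta_{n-2}(x),\tau(x),\rho-\rho_0$ are smooth coordinates centered at $\rho_0\psi(x^*)$. By~\eqref{eq:cone} and~\eqref{eq:zeta}, in these coordinates
$$f=\rho^{2a}(1+\tau)K,\qquad K=\alpha\,\frac{\partial}{\partial\zeta_1}+\beta\,\frac{\partial}{\partial\zeta_2}.$$
The vector field $K$ is homogeneous of degree $3$ in the new coordinates, so the Taylor series of $f$ begins with $\rho_0^{2a}K$. Only the first two rows of the Jacobian of $K$ are nonzero, and
$$\det\frac{\partial(\alpha,\beta)}{\partial(\zeta_1,\zeta_2)}=\det\begin{bmatrix}4\tau\zeta_1&2\tau^2\\-4r-8\zeta_1^2&-4\tau\zeta_1\end{bmatrix}=8\tau^2r.$$
Hence the Jacobian of $K$ is not a nilpotent matrix at the points where $\tau r\neq0$.

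Suppose that a local diffeomorphism takes $f$ to a cascade $G$, and $\rho_0\psi(x^*)$ to $w^*$. Then the Taylor series of $G$ at $w^*$ begins with a cubic vector field $K'$ that is linearly conjugate to $\rho_0^{2a}K$. In particular, $DG_{w^*}=0$. The Jacobian of a cascade is block triangular with constant diagonal blocks, so these blocks are zero and $DG_w$ is nilpotent for all $w$. Therefore $DK'_w=\lim_{\varepsilon\to0}\varepsilon^{-2}DG_{w^*+\varepsilon w}$ is nilpotent for all $w$. The same then holds for the Jacobian of $K$, a contradiction.
\end{proof}

We can now assemble the proof. For $n\geq4$, take $g_0$ from Proposition~\ref{prop:seed}. For $n=3$, take the admissible vector field $g_0=x_3\,\partial/\partial x_1-2x_1\,\partial/\partial x_2$. Let $\psi$ be given by Proposition~\ref{prop:observable}, and let $f$ be a homogeneous extension of $\psi_*g_0$. Then $f$ is nonzero, homogeneous and nilpotent, and it has property (O).

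The upper bounds in Theorem~\ref{thm:main} come from the lift~\eqref{eq:clock}; see items 1 and 2 of Proposition~\ref{prop:upper}. By~\eqref{eq:compare}, it is enough to prove the lower bounds for $\sigma_0$. So let $\phi$ be a chart, and suppose that~\eqref{eq:locallift} holds with $k\leq n$. We show that $k=n$, and then that this is impossible if $n\geq4$.

\step{Step 1: $k=n$.} Take $I,j,\chi,G,H_i,q$ from Lemma~\ref{lem:lower}, and fix $i\in I$. Write $\chi(T)=T^m\chi_0(T)$ with $\chi_0(0)\neq0$. Then $m\leq n+k\leq2n$. We apply Lemma~\ref{lem:initial} to $y=\phi_i$ and use its notation. For $\nu\geq2n$, set $R_\nu=\cL_G^{\nu-m}H_i$. By~\eqref{eq:factor},
\begin{equation}\label{eq:R}
h_\nu=R_\nu\circ q,\qquad\cL_fh_\nu=h_{\nu+1},\qquad\cL_GR_\nu=R_{\nu+1}.
\end{equation}
Some $\Delta_\bnu$ is nonzero at points arbitrarily close to $0$, and $Dq$ has rank $n$ at these points. Hence $n\leq j\leq k$, and $j=k=n$. This proves the statement for $n=3$. From now on, $n\geq4$.

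\step{Step 2: $q$ maps $f$ to $G$.} By~\eqref{eq:R}, for all $\nu\geq2n$,
$$(DR_\nu)_{q(x)}\big(Dq_xf(x)-G(q(x))\big)=h_{\nu+1}(x)-R_{\nu+1}(q(x))=0.$$
Where $\Delta_\bnu(x)\neq0$, the differentials of $R_{\nu_1},\ldots,R_{\nu_n}$ at $q(x)$ form a basis, and so
\begin{equation}\label{eq:conj}
Dq_xf(x)=G(q(x)).
\end{equation}
By Lemma~\ref{lem:initial} and continuity, \eqref{eq:conj} holds on a neighborhood of $0$.

\step{Step 3: $q$ is a local diffeomorphism at $\rho\psi(x^*)$ for small $\rho>0$.} Let $J=\det Dq$. By the chain rule, each $\Delta_\bnu$ is the product of $J$ and a smooth function. By Lemma~\ref{lem:initial}, the Taylor series of $J$ at $0$ is therefore nonzero, and its initial form $J_0$ divides every $M_\bnu$. By (O), the common complex zeros of the $M_\bnu$ lie in
$$\{F=0\}\cup\{F\neq0,\ f=0\},$$
and so do the zeros of $J_0$. The second set has dimension at most $n-2$ by item 1 of Proposition~\ref{prop:seed}, whereas every irreducible component of $\{J_0=0\}$ has dimension $n-1$. Hence $J_0$ vanishes only where $F$ does. Since $F(\psi(x^*))=1$, we conclude that
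$$J(\rho\psi(x^*))=\rho^{\deg J_0}\big(J_0(\psi(x^*))+O(\rho)\big)\neq0$$
for all small $\rho>0$.

\vspace{.1cm}
By Steps 2 and 3, for small $\rho>0$ the map $q$ is a diffeomorphism near $\rho\psi(x^*)$ that takes $f$ to the cascade $G$. This contradicts item 2 of Proposition~\ref{prop:seed}. Thus $\sigma_0(f,\phi)\geq n+1$.\qed

\subsection{Proof of Corollary~\ref{cor:connected}}

A component $y$ of a polynomial automorphism has a nonzero differential at $0$. By Lemma~\ref{lem:initial} with $\chi_0=1$, some $n$ of the polynomials $\cL_f^\nu y$ have a nonzero Jacobian determinant. They are algebraically independent, and they lie in every $\cL_f$-stable subalgebra that contains $y$.

If the graph of $\phi_*f$ were not strongly connected, there would be a nonempty proper set $I$ of nodes that receives no edge from its complement. The $\phi_i$, $i\in I$, would then generate an $\cL_f$-stable subalgebra of transcendence degree $|I|<n$.\qed

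\subsection{Proof of Proposition~\ref{prop:upper}}

For item 1, use a cutoff to extend the germ of $(s,w)\mapsto\phi(e^{sf}w)$ at the origin to a smooth map on $\R^{1+n}$. Then~\eqref{eq:clock} is a smooth cascade, and it satisfies~\eqref{eq:locallift} with $p(x)=(0,x)$.

For item 2, we have $e^{tf}x=e^{tg}(e^{At}x)$. Apply Lemma~\ref{lem:upper} to the system $\dot s=1$, $\dot w=Aw$, with $q(x)=(0,x)$ and the polynomial map $\Psi(s,w)=e^{sg}w$.

For item 3, we show that the exponentials in the flow of $f$ can be generated by a real linear system of dimension $n$. In a linear lift with observables $p$, all the $\cL_f^\nu x_i$ lie in the span of the entries of $x$ and $p(x)$. By the Leibniz rule, every polynomial then lies in a finite-dimensional $\cL_f$-stable space. The generalized eigenspaces $B_\lambda$ of $\cL_f$ therefore give a grading
$$\C[x_1,\ldots,x_n]=\bigoplus_\lambda B_\lambda,\qquad B_\lambda B_\mu\subseteq B_{\lambda+\mu},\qquad\overline{B_\lambda}=B_{\bar\lambda}.$$
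The eigenvalues generate a finitely generated subgroup $\Gamma$ of $\C$, and the grading is an algebraic action of the torus $\operatorname{Hom}(\Gamma,\C^*)$ on $\C^n$. Its fixed set $X$ is the common zero set of the $B_\lambda$ with $\lambda\neq0$, and is stable under complex conjugation.

The fixed set of an algebraic torus action on a complex variety has the same compactly supported Euler characteristic as the variety~\cite{BB}. Hence $X$ has Euler characteristic $1$, and it must contain a real point. Otherwise, the sign of the first nonzero imaginary part of a coordinate would split $X$ into two semialgebraic sets exchanged by conjugation, and the Euler characteristic would be even.

Let $\fm$ be the ideal of a real point of $X$. It contains every $B_\lambda$ with $\lambda\neq0$, so it is graded, and it is stable under conjugation. Let $\mu_1,\ldots,\mu_n$ be the degrees of a homogeneous basis of $\fm/\fm^2$. This list is invariant under conjugation, with multiplicities. A nonzero element of $B_\lambda$ has a nonzero image in some $\fm^d/\fm^{d+1}=\operatorname{Sym}^d(\fm/\fm^2)$. So every eigenvalue $\lambda$ is a combination of the $\mu_i$ with non-negative integer coefficients. For $h\in B_\lambda$, we have the finite sum
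$$h(e^{tf}x)=e^{\lambda t}\sum_\nu\frac{t^\nu}{\nu!}\big((\cL_f-\lambda)^\nu h\big)(x).$$
It follows that $e^{tf}x$ is a polynomial in $t$, $x$ and $e^{\mu_1t},\ldots,e^{\mu_nt}$.

Choose a block diagonal $C\in\R^{n\times n}$ and $c_0\in\R^n$ such that the entries of $e^{Ct}c_0$ are $e^{\mu t}$ for each real $\mu$ in the list, and the real and imaginary parts of $e^{\mu t}$ for each non-real pair $\{\mu,\bar\mu\}$. Then $e^{tf}x=\Psi(t,x,e^{Ct}c_0)$ for a polynomial map $\Psi$, which we may replace by its real part. Lemma~\ref{lem:upper}, applied to the system $\dot s=1$, $\dot w=0$, $\dot c=Cc$ with $q(x)=(0,x,c_0)$, gives the bound $2n+1$.\qed

\section{Conclusion and Future Work}

Restoring the WDG condition after a polynomial automorphism of $\R^n$, $n\geq 2$, costs exactly $n$ observables in the worst case, and a quadratic shear of a linear system already reaches that cost. For $n\geq4$, some super-linearizable systems cost $n+1$ observables however the coordinates are chosen. In the smooth local setting this is the largest value that any vector field can have, so super-linearizability gives no saving at all in the worst case. By Corollary~\ref{cor:connected}, for $n\geq3$ no extension of the WDG condition can cover all of $\cS_n$ if it requires a proper autonomous subsystem in some polynomial coordinates.

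Three points remain open. First, for $n=3$ we have not decided between $3$ and $4$ in Theorem~\ref{thm:main}. Second, for $n\geq4$ we only know that the maximum of $\sigma$ over all of $\cS_n$ lies between $n+1$ and $2n+1$. By item 2 of Proposition~\ref{prop:upper}, a system that needs more than $n+1$ observables must have a semisimple part that no polynomial automorphism linearizes. Third, our construction uses a generic automorphism of a quadric, and we have not estimated its degree. It would be interesting to know how many stabilizing observables a quadratic system can need in its best coordinates.

\appendix

\section{Proof of Lemma~\ref{lem:moving}}\label{app:moving}

The argument follows that of~\cite[Theorem 1.15 and Proposition 1.16]{AFKKZ}. We give it in full because $\psi$ has to be real and odd.

For vectors $u\neq0$ and $b$ with $\ip uu=\ip ub=0$, and a polynomial $P$ in one variable, set
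\begin{equation}\label{eq:V}
V(x)=P\big(\ip ux^2\big)\big(\ip ux\,b-\ip bx\,u\big).
\end{equation}
The vector field $V$ is odd, and it is tangent to $Q$ because $\ip x{V(x)}=0$. We have $\cL_V\ip ux=0$ and $\cL_V^2\ip bx=0$, so $\cL_V^3x_i=0$ for all $i$. Hence $e^{sV}x$ is polynomial in $(s,x)$, and $e^{sV}$ is an admissible automorphism when $s,u,b,P$ are real. The induced flow on $\Omega$ is generated by the vector field $\hat V$ with components $(V(\xi_t),DV_{\xi_t}\eta_t)$, $1\leq t\leq N$.

\head{Claim.} At every $\omega=(\xi_t,\eta_t)_{t=1}^N\in\Omega$, the vectors $\hat V(\omega)$ with $u,b,P$ real span $T_\omega\Omega$ over $\C$.

\begin{proof}
For $n\geq3$, the cone $\{F=0\}\setminus\{0\}$ is smooth and irreducible, lies in no hyperplane, and has real points. The complex pairs $(u,b)$ allowed in~\eqref{eq:V} form a vector bundle over it. This bundle is a smooth irreducible variety, defined over $\R$ and with real points, so its real points are Zariski dense. Moreover, $V$ is linear in $P$. Thus a linear form on $T_\omega\Omega$ that vanishes on $\hat V(\omega)$ for all real $u,b,P$ does so for all complex $u,b,P$, and we may use complex data.

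By symmetry, it suffices to obtain the vectors tangent to the first factor $TQ$. Let $U$ be the set of $u$ in the cone such that
$$\ip u{\xi_1}\neq0,\qquad\ip u{\eta_1}\neq0,\qquad\ip u{\xi_1\pm\xi_t}\neq0\mbox{ for }t\geq2.$$
By the definition of $\Omega$, we have removed finitely many hyperplanes, so $U$ is dense in the cone. Fix $u\in U$ and $b\in\{u,\xi_1\}^\perp$. We take $P$ with a zero of order at least two at $\ip u{\xi_t}^2$ for every $t\geq2$, so that all components of $\hat V(\omega)$ but the first vanish. These zeros differ from $\ip u{\xi_1}^2$, so the value and the derivative of $P$ at $\ip u{\xi_1}^2$ can still be prescribed.
\begin{itemize}
\item With value $0$ and derivative $1$, the first component of $\hat V(\omega)$ is
$$\big(0,\ 2\ip u{\xi_1}^2\ip u{\eta_1}\,b\big).$$
\item With value $1$, the first component projects to $\ip u{\xi_1}\,b\in T_{\xi_1}Q$.
\end{itemize}
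It is therefore enough to show that, as $u$ ranges over $U$, the spaces $\{u,\xi_1\}^\perp$ span $T_{\xi_1}Q=\xi_1^\perp$. If they did not, some vector $\xi'\notin\C\xi_1$ would be orthogonal to all of them. Then $\xi'\in\Span\{u,\xi_1\}$, and so $u\in\Span\{\xi_1,\xi'\}$, for all $u\in U$. This is impossible, since $n\geq3$ and $U$ lies in no hyperplane.
\end{proof}

Spanning is a Zariski open condition, and $\Omega$ is quasi-compact. By the Claim, there are finitely many real vector fields $V_1,\ldots,V_M$ of the form~\eqref{eq:V} such that $\hat V_1,\ldots,\hat V_M$ span every tangent space of $\Omega$. For $s\in\C^M$, set
$$\theta_s=e^{s_1V_1}\circ\cdots\circ e^{s_MV_M}.$$
Call a pair $(s,\omega)\in\C^M\times\Omega$ {\em critical} if the map $s'\mapsto\theta_{s'}(\omega)$ is not a submersion at $s$. Critical pairs form a Zariski closed set, and $(0,\omega)$ is never critical. For each $\omega$, the $s$ such that $(s,\omega)$ is critical thus form a set of dimension at most $M-1$.

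Let $d=\dim\Omega$ and $L=d+1$. For $S=(s^1,\ldots,s^L)\in\C^{LM}$, set $\Theta_S=\theta_{s^L}\circ\cdots\circ\theta_{s^1}$. Let $\Sigma\subseteq\C^{LM}\times\Omega$ be the closed set of $(S,\omega)$ such that all the pairs
$$\big(s^i,\ \theta_{s^{i-1}}\circ\cdots\circ\theta_{s^1}(\omega)\big),\qquad1\leq i\leq L,$$
are critical. Choosing $\omega,s^1,\ldots,s^L$ in turn, we find
$$\dim\Sigma\leq d+L(M-1)<LM.$$

If $(S,\omega)\notin\Sigma$, then $S'\mapsto\Theta_{S'}(\omega)$ is a submersion at $S$. Indeed, it suffices to vary an $s^i$ whose pair is not critical, since the later factors are automorphisms of $\Omega$. For fixed $\omega$, the set of $S$ with $(S,\omega)\notin\Sigma$ and $\Theta_S(\omega)\in Y$ therefore has dimension at most $LM-d+\dim Y$. Consequently, the constructible set
$$\{(S,\omega)\in\C^{LM}\times Z\mid\Theta_S(\omega)\in Y\}$$
has dimension at most $\max\{\dim\Sigma,\ LM-d+\dim Y+\dim Z\}<LM$. Its projection to $\C^{LM}$ is not Zariski dense, so it misses some $S\in\R^{LM}$. The automorphism $\psi=\Theta_S$ is admissible and satisfies $\psi(Z)\cap Y=\emptyset$.\qed

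\end{document}
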